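\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\GCV}{\mathrm{GCV}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-Free Optimality of $C_L$ and Generalized Cross-Validation\\ in Partition-Based Functional Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the several penalties of a partition-based ridge estimator can be learned from the data. Suppose the predictors form $q$ blocks, each with its own smoothing parameter. We prove that the minimizer of Mallows' $C_L$ over all $q$ parameters has a loss at most $1+a$ times the best loss in the family, plus a term of order $\sigma^2q\,a^{-1}\log(e/a)$. The bound holds for every design and every signal. It does not involve the sample size, the basis dimension or the degree of multicollinearity. Generalized cross-validation satisfies the same bound under its usual trace condition. Li's optimality theorem for one smoothing parameter therefore extends to any number of them, provided that the oracle risk is large compared with $q\sigma^2$. The partition is essential: for penalties that overlap in $\Omega$ dimensions, the threshold becomes $\sigma^2q\log(e+\Omega/q)$. No estimator can lower either threshold. The proofs rest on a geometric theorem, which says that the fits with at most $D$ degrees of freedom form a set of doubling dimension $O(q\log(e+(D+\Omega)/q))$. The results cover data-driven partitions, additive models and multiple kernel ridge regression. In contrast, fixing the ratio of two penalties can increase the risk by an arbitrary factor.
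\end{abstract}

\section{Introduction}

A regression with many functional predictors seldom calls for the same amount of shrinkage on all of them. Some curves carry most of the signal, others carry little, and the two kinds may be almost collinear. Consider the scalar-on-function model
\begin{equation}\label{eq:flm}
y_i=\alpha+\sum_{j=1}^p\int_0^1z_{ij}(s)\beta_j(s)\,ds+\eps_i,\qquad i=1,\dots,n.
\end{equation}
\citet{ASJ} divide the predictors into a relevant block and a nuisance block. They compare a uniform roughness penalty (FRE), separate penalties $\lambda_1,\lambda_2$ on the two blocks (FRFM), and a fit of the relevant block alone (FRSM). Their theory concerns a given partition, deterministic penalties and a well-conditioned design. Their numerical work uses an estimated partition, generalized cross-validation (GCV) and severely collinear designs, and their simulations fix $\lambda_2/\lambda_1$ at $25$. This leaves open whether the gain from differential penalization can be obtained from the data in the collinear designs that motivate it.

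For one smoothing parameter the answer is classical. \citet{Li} proved that the $C_L$ criterion of \citet{Mallows} is asymptotically optimal for ridge regression under any design, as soon as the oracle risk, summed over the observations, is large compared with $\sigma^2$. He obtained the same conclusion for GCV \citep{CW} under an eigenvalue condition. \citet{Kneip} gave a finite-sample theory for ordered linear smoothers, and \citet{BY} sharpened it by aggregation. These results are free of the dimension. They use the fact that the hat matrices commute and are totally ordered.

Both properties fail with two blocks. Minimizing GCV over several parameters is standard practice \citep{GW,Wood}, but its theory is much less complete. \citet{GM} compare the criterion with the loss at deterministic parameter values. Optimality is known under additional conditions for adaptive smoothing splines \citep{KH}, for two-way layouts \citep{BMW}, and for group ridge regression with random effects in proportional asymptotics \citep{IL}. \citet{FS} treat split-sample validation when the fit is Lipschitz in the parameters. The closest results for arbitrary designs are those of \citet{Kneip}, \citet{AB} and \citet[Theorem~4.1]{BY}, which cover finitely many one-parameter paths. We show in Proposition~\ref{prop:ratio} that no fixed number of penalty ratios approximates even the two-block family. Algebraic complexity bounds for hyperparameter tuning \citep{BKST,NN} avoid discretization, but they grow with the number of coefficients.

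The main contribution of this paper is an extension of the Li--Kneip theory to any number $q$ of smoothing parameters, with no condition on the design. For a partition, $C_L$ is asymptotically optimal whenever the oracle risk is large compared with $q\sigma^2$. This is the same threshold as for $q$ orthogonal blocks, so multicollinearity does not raise it. For general quadratic penalties we find the exact order of the threshold. It depends only on $q$ and on an integer that measures how far the penalties are from a partition.

Section~2 specifies the estimators and the criteria. Section~3 states the oracle inequality, the threshold and the geometric theorem behind them. Section~4 applies them to the choice of the partition and of the penalty ratio, and Section~5 concludes. All proofs are in the Appendix.

\section{Model Specification and Selection Criteria}

We condition on the predictors and write $y=\mu+\eps\in\R^n$. Expanding the coefficient functions in a basis gives a design matrix $Z$, which may include an intercept column. The mean $\mu$ need not lie in the column space of $Z$, so errors from pre-smoothing and spline approximation are included. Given positive semidefinite matrices $R_1,\dots,R_q$ and $\lambda\in(0,\infty)^q$, the estimator minimizes
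\begin{equation}\label{eq:pls}
\|y-Zb\|^2+\sum_{j=1}^q\lambda_j\,b^\top R_jb .
\end{equation}
Its fitted values are $S_\lambda y$, where $S_\lambda=Z(Z^\top Z+\sum_j\lambda_jR_j)^+Z^\top$. Let $\cS$ be the closure of the set of these hat matrices, so that vanishing and infinite penalties are allowed. The set $\cS$ is compact, and $0\preceq S\preceq I$ for $S\in\cS$.

We define the \emph{overlap} of the penalties and the \emph{tuning complexity} by
\[
\Omega=\sum_{j=1}^q\rank R_j-\rank\Big(\sum_{j=1}^qR_j\Big),
\qquad
\kappa=q\log\Big(e+\frac{\Omega}{q}\Big).
\]
If the penalties act on disjoint blocks of coefficients, then $\Omega=0$ and $\kappa=q$. Conversely, $\Omega=0$ implies this block form after a change of coordinates. This case includes FRE, FRFM and FRSM, additive models, smoothing spline ANOVA, variance component predictors, and kernel ridge regression with a weighted sum of $q$ kernels. Penalized fits in infinite-dimensional Hilbert spaces have the form \eqref{eq:pls} by the representer theorem. Positive overlap occurs, for example, with tensor product P-splines.

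The loss, the risk and the oracle risk are
\[
\cL(S)=\|Sy-\mu\|^2,\qquad
\cR(S)=\E\cL(S)=\|S\mu-\mu\|^2+\sigma^2\tr S^2,\qquad
\cR^*=\min_{S\in\cS}\cR(S).
\]
None of them is divided by $n$. On the same scale, the two criteria are
\[
C_L(S)=\|y-Sy\|^2+2\sigma^2\tr S,\qquad
\GCV(S)=\frac{\|y-Sy\|^2}{(1-n^{-1}\tr S)^2}.
\]

\section{Theoretical Properties of Data-Driven Differential Penalization}

\subsection{Regularity conditions}

Put $\omega(S)=(\tr S)^2/(n\tr S^2)$, with $\omega(0)=0$.

\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \textbf{Error distribution.} The errors are independent, with mean zero and variance $\sigma^2$, and $\E\exp\{\eps_i^2/(\tau\sigma)^2\}\le2$ for a fixed $\tau$.
\item \textbf{Trace condition, for GCV only.} GCV is minimized over nonempty deterministic closed sets $\cA\subset\cS$ with $\sup_{S\in\cA}\omega(S)\to0$.
\end{enumerate}

Condition (A2) is the uniform version of Condition C.3 of \citet{GM}, and it can be checked from the design. Since $\omega(S)\le\rank(Z)/n$, it holds with $\cA=\cS$ when the number of basis coefficients is $o(n)$. Without some such condition GCV can fail even for $q=1$ \citep{Li}. Nothing else is assumed about $Z$, $\mu$ or the $R_j$. Throughout, $C$ and $c$ denote positive constants that depend at most on $\tau$.

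\subsection{Oracle Inequality and Asymptotic Optimality}

\begin{theorem}[Dimension-free oracle inequality]\label{thm:oracle}
Assume (A1). Let $0<a\le1$ and $x>0$, and put
\[
\Delta=\frac{\sigma^2}{a}\Big(\kappa+q\log\frac1a+x\Big).
\]
With probability at least $1-e^{-x}$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For all $S\in\cS$,
\[
|\cL(S)-\cR(S)|+\big|C_L(S)-\|\eps\|^2-\cR(S)\big|\le a\,\cR(S)+C\Delta .
\]
\item For every set $\cA\subset\cS$, which may depend on the data, every minimizer $\widehat S$ of $C_L$ over $\cA$ satisfies
\[
\cL(\widehat S)\le(1+a)\inf_{S\in\cA}\cL(S)+C\Delta .
\]
\item Statements (i) and (ii) hold for $\GCV$ in place of $C_L$, with $\cS$ replaced by $\{S\in\cS:\omega(S)\le a/100\}$.
\end{enumerate}
\end{theorem}

For $q=1$, statement (ii) is Kneip's bound for ridge regression, apart from the term $\log(1/a)$. In the next theorem all features of the problem except $\tau$ may vary along the sequence, including $q$.

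\begin{theorem}[Threshold for asymptotic optimality]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Assume (A1) and $\cR^*/(\sigma^2\kappa)\to\infty$. If $\widehat S$ minimizes $C_L$ over $\cS$, then
\[
\frac{\cL(\widehat S)}{\min_{S\in\cS}\cL(S)}\xrightarrow{\ \mathbb P\ }1
\qquad\text{and}\qquad
\frac{\E\cL(\widehat S)}{\cR^*}\to1 .
\]
If (A2) also holds and $\widehat S$ minimizes $\GCV$ over $\cA$, then $\cL(\widehat S)/\min_{\cA}\cL\to1$ in probability.
\item Let $q\ge2$, $\Omega\ge0$ and $B\ge1$. There is a problem with Gaussian errors, $q$ penalties and overlap at most $\Omega$ in which $\cR^*\ge B\sigma^2\kappa$ for every $\mu$, and yet every estimator $\widehat\mu$ satisfies
\[
\sup_\mu\frac{\E\|\widehat\mu-\mu\|^2}{\cR^*}\ge1+\frac cB .
\]
\end{enumerate}
\end{theorem}

For a partition, the condition in (i) is $\cR^*/(q\sigma^2)\to\infty$, which is Li's condition when $q$ is bounded. By (ii), Li's condition is insufficient for two penalties with unbounded overlap. The dimension-free conclusion is thus due to the partition structure.

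\subsection{Geometry of the Set of Fitted Values}

The upper bounds follow from a deterministic result.

\begin{theorem}[Doubling dimension of ridge fits]\label{thm:geometry}
Let $D\ge0$, $w\in\R^n$, $\rho>0$ and $0<\delta\le1$. Suppose that $M$ points of the set
\[
\{Sw:\ S\in\cS,\ \tr S^2\le D\}
\]
lie in a Euclidean ball of radius $\rho$ and have mutual distances greater than $\delta\rho$. Then, with an absolute constant $C$,
\[
M\le\Big\{\frac C\delta\Big(1+\frac{D+\Omega}q\Big)\Big\}^{3q}.
\]
\end{theorem}

\begin{remark}
The map $\lambda\mapsto S_\lambda w$ has no uniform Lipschitz constant, and its algebraic degree is unbounded. The proof therefore has two steps. First, the parameters are divided into $256^q$ classes, within each of which the large part of the kernel matrix is attached to one subspace of dimension $O(1+D+\Omega)$ (Lemma~\ref{lem:boxes}). Second, the bounded part is frozen, and what remains is a polynomial system of that size. Its low degree in each of two groups of variables yields $q\log(e+D/q)$ for a partition, where a count by total degree would yield $q\log D$. This difference is what makes the threshold exact.
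\end{remark}

\section{Consequences for Implementation}

\subsection{Selection of the Partition}

Give each predictor in \eqref{eq:flm} its own penalty, so that $q=p$ and $\Omega=0$. For a given basis, $\cS$ then contains FRE, and it contains FRFM for every partition and every ratio. Since Theorem~\ref{thm:oracle} allows a data-dependent search set, it applies when the partition has been estimated from the same sample, by adaptive ridge or by any other rule. Sub-models and very large $p$ are covered by the following extension.

\begin{corollary}[Unknown partition]\label{cor:partition}
Consider $M$ models, each of which retains some of the predictors and partitions them into at most $q$ blocks. Theorem~\ref{thm:oracle} holds for the union of their hat matrices, with
\[
\Delta=\sigma^2a^{-1}\{q\log(e/a)+\log M+x\}.
\]
\end{corollary}

For fixed $a$, the selected fit thus matches the best of FRE, FRFM and FRSM, over all partitions and all penalties, up to the factor $1+a$ and a term $O(p\sigma^2)$. If at most $p_1$ predictors are declared relevant, the term is $O(\sigma^2p_1\log(ep/p_1))$, even when each of them has its own penalty. Recovery of the true partition is not required.

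The next result illustrates the size of the oracle risk. Write $J(\beta)=\int_0^1(\beta^{(m)})^2$.

\begin{corollary}[Rate under arbitrary multicollinearity]\label{cor:rate}
Assume \eqref{eq:flm} and (A1), with $\|z_{ij}\|_{L^2}\le1$ and $\beta_j\in W_2^m[0,1]$. Fit the coefficient functions over $W_2^m[0,1]$ with penalty $\sum_j\lambda_jJ(\beta_j)$, and choose $\lambda$ by $C_L$. Then
\[
\frac1n\,\E\cL(\widehat S)\le C_{m,\tau}\Big\{\Big(\frac{\sigma^2}n\Big)^{\frac{2m+1}{2m+2}}\sum_{j=1}^pJ(\beta_j)^{\frac1{2m+2}}+\frac{p\sigma^2}n\Big\}.
\]
\end{corollary}

Rates of this type for one predictor are due to \citet{CKS}. Here each predictor with $\beta_j=0$ costs $O(\sigma^2/n)$, however strongly it is correlated with the others.

\subsection{Selection of the Penalty Ratio}

Fixing $\lambda_2/\lambda_1$, or restricting it to a grid, reduces the search to one dimension. This can be arbitrarily costly.

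\begin{proposition}[Failure of fixed ratios]\label{prop:ratio}
For all integers $G,B\ge1$ there is a design with two disjoint blocks and the following property. For every set of $G$ ratios there is a mean $\mu$ in the column space of $Z$ such that $\cR(S_\lambda)\ge B\sigma^2$ whenever $\lambda_2/\lambda_1$ is in the set, while $\cR(S_\lambda)\le2\sigma^2$ for some $\lambda$ with $1\le\lambda_2/\lambda_1\le3$.
\end{proposition}

In the same problem, the unrestricted minimizer of $C_L$ has risk at most $C\sigma^2$ by Theorem~\ref{thm:oracle}.

\section{Conclusions}

The penalties of a partition-based ridge estimator can be chosen by the classical criteria under any degree of multicollinearity. At a fixed relative accuracy, each penalty costs as much as a bounded number of regression coefficients, whatever the size of its block. Overlap among the penalties multiplies this cost by $\log(e+\Omega/q)$, and both orders are exact in the worst case.

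The results concern prediction at the observed curves. They do not bound the integrated error of individual coefficient functions, which need not be identifiable under our conditions. They apply to whichever set of parameters is searched, but they give no algorithm for global minimization. The constants have not been optimized, and we do not know whether the term $q\log(1/a)$ is needed.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:geometry}}

For positive semidefinite matrices $K_1,\dots,K_q$ and $t\in[0,\infty)^q$, write
\[
K(t)=\sum_jt_jK_j,\qquad H(t)=K(t)\{I+K(t)\}^{-1}.
\]
Inequalities between vectors are coordinatewise. Let $n_\theta(A)$ be the number of eigenvalues of a symmetric matrix $A$ that exceed $\theta$. It is monotone in the order $\preceq$, and $n_{\theta+\theta'}(A+A')\le n_\theta(A)+n_{\theta'}(A')$ by Weyl's inequality. If $A\succeq0$, $P$ is an orthogonal projector and $Q=I-P$, then
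\begin{equation}\label{eq:pinch}
A\preceq2PAP+2QAQ,\qquad PAP\preceq2A+2QAQ .
\end{equation}

\subsection{Preliminary lemmas}

The first lemma treats overlap as a set of $\Omega$ nearly noiseless extra observations.

\begin{lemma}[Reduction to kernel form]\label{lem:kernel}
There are an orthogonal projector $P_0$ and, for each $h>0$, positive semidefinite matrices $K^h_1,\dots,K^h_q$ on $\R^{n+\Omega}$ with the following property. For every $\lambda\in(0,\infty)^q$ and $w\in\R^n$, with $t_j=1/\lambda_j$,
\[
\lim_{h\to\infty}H^h(t)\binom w0=\binom{S_\lambda w-P_0w}0,
\qquad
\limsup_{h\to\infty}\tr H^h(t)^2\le\tr S_\lambda^2+\Omega .
\]
\end{lemma}

\begin{proof}
Write $R_j=L_j^\top L_j$, where $L_j$ has $\rank R_j$ rows, and stack the $L_j$ into $L$. The range of $L$ has codimension $\Omega$, so it is the kernel of a matrix $\Gamma$ with $\Omega$ rows. Let $P_0$ project onto $Z(\ker L)$ and put $X=(I-P_0)ZL^+$, so that $(I-P_0)Z=XL$. Minimizing \eqref{eq:pls} first along $\ker L$ gives $S_\lambda w=P_0w+X\hat v$, where $\hat v=(\hat v_1,\dots,\hat v_q)$ is the unique minimizer of
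\[
\phi(v)=\|w-Xv\|^2+\sum_j\lambda_j\|v_j\|^2\qquad\text{subject to }\Gamma v=0 .
\]

Append the rows $h\Gamma$ to $X$, let $X_j^h$ be the column blocks of the result, and put $K_j^h=X_j^h(X_j^h)^\top$. Then $H^h(t)(w,0)=(Xv^h,h\Gamma v^h)$, where $v^h$ minimizes $\phi(v)+h^2\|\Gamma v\|^2$. This minimum is at most $\phi(\hat v)$. Hence $v^h$ is bounded, and each of its limit points is feasible and optimal. Thus $v^h\to\hat v$ and $h^2\|\Gamma v^h\|^2\le\phi(\hat v)-\phi(v^h)\to0$, which proves the first claim. The second follows because $S_\lambda-P_0=(I-P_0)S_\lambda$ and each of the last $\Omega$ columns of $H^h(t)$ has norm at most one.
\end{proof}

In Lemmas~\ref{lem:lottery} and~\ref{lem:boxes}, $d\ge1$ is an integer and $\Theta\subset[0,\infty)^q$ is a nonempty finite set such that
\begin{equation}\label{eq:rank}
n_1(K(t))\le d\qquad\text{for all }t\in\Theta .
\end{equation}
The next proof uses a maximal lottery \citep{Fishburn}, with coordinates as voters. Rounding a lottery and repeating on the unsatisfied voters is a device from committee selection \citep{JMW}.

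\begin{lemma}[A common bound for a third of the coordinates]\label{lem:lottery}
For every nonempty $U\subset\{1,\dots,q\}$ there is a vector $u^U\ge0$, supported on $U$, such that $n_8(K(u^U))\le8d$ and
\[
\#\{j\in U:t_j>u_j^U\}\le\tfrac23|U|\qquad\text{for all }t\in\Theta .
\]
\end{lemma}

\begin{proof}
The zero-sum game on $\Theta\times\Theta$ with payoff $\sum_{j\in U}\operatorname{sign}(t_j-s_j)$ is skew-symmetric, so its value is zero. Hence there is a random element $s$ of $\Theta$ such that $\sum_{j\in U}\mathbb P(s_j<t_j)\le\sum_{j\in U}\mathbb P(s_j>t_j)$ for all $t\in\Theta$. In particular,
\[
\sum_{j\in U}\mathbb P(s_j<t_j)\le|U|/2 .
\]
For $j\in U$, let $u_j$ be the largest number with $\mathbb P(s_j\ge u_j)\ge1/4$, and put $u_j=0$ otherwise. If $j\in U$ and $t_j>u_j$, then $\mathbb P(s_j<t_j)>3/4$. This proves the counting bound for $u^U=u$.

Let $N=n_8(K(u))$. Let $V$ have as columns $N$ orthonormal eigenvectors of $K(u)$ with eigenvalues above $8$, each divided by the square root of its eigenvalue. Put $Y=V^\top K(s\wedge u)V$. Then $0\preceq Y\preceq I_N$. Also $\E Y\succeq I_N/4$, because $\E(s_j\wedge u_j)\ge u_j/4$. Let $z\ne0$ lie in the span of the eigenvectors of $Y$ with eigenvalues at least $1/8$. Then
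\[
(Vz)^\top K(s)(Vz)\ge z^\top Yz\ge\|z\|^2/8>\|Vz\|^2 .
\]
By \eqref{eq:rank}, that span has dimension at most $d$. Therefore $N/4\le\E\tr Y\le d+N/8$, and $N\le8d$.
\end{proof}

\begin{lemma}[Allocation of degrees of freedom]\label{lem:df}
Let $u\ge0$ and $f>0$. There are at most $4^q$ vectors $T\in[0,u]$, each with $\tr H(T)\le2f$, such that every $t\in[0,u]$ with $\tr H(t)\le f$ satisfies $t\le T$ for one of them.
\end{lemma}

\begin{proof}
Put $\ell_j(t)=t_j\tr[K_j\{I+K(t)\}^{-1}]$, so that $\sum_j\ell_j(t)=\tr H(t)$. The function $\ell_j$ is nonincreasing in every coordinate other than $t_j$. For positive integers $m_1,\dots,m_q$, the compact set
\[
\{t\in[0,u]:\ \ell_j(t)\le m_jf/q\ \text{ for all }j\}
\]
is therefore closed under coordinatewise maxima. It contains $0$, so it has a greatest element $T$. If $\sum_jm_j\le2q$, then $\tr H(T)\le2f$, and there are $\binom{2q}q\le4^q$ such choices of $(m_j)$. A given $t$ is covered by the choice $m_j=\lfloor q\ell_j(t)/f\rfloor+1$.
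\end{proof}

Lemma~\ref{lem:df} cannot be applied to $\Theta$ directly, since many small eigenvalues can make $\tr H(t)$ arbitrarily large under \eqref{eq:rank}. We use Lemma~\ref{lem:lottery} to remove them.

\begin{lemma}[Covering by boxes]\label{lem:boxes}
The set $\Theta$ is covered by at most $256^q$ boxes $[0,T^*]$, each of which satisfies $n_{20}(K(T^*))\le581d$.
\end{lemma}

\begin{proof}
\emph{Step 1: levels.} Fix the vectors $u^U$ of Lemma~\ref{lem:lottery}. For $t\in\Theta$, put $U_1=\{1,\dots,q\}$ and $U_{k+1}=\{j\in U_k:t_j>u_j^{U_k}\}$, stopping at the empty set. Let $k_j$ be the last $k$ with $j\in U_k$. Then
\[
\sum_jk_j=\sum_k|U_k|\le q\sum_{k\ge1}(2/3)^{k-1}=3q .
\]
So there are at most $\binom{3q}q\le8^q$ possible vectors $(k_j)$. Fix one of them, and consider only the points $t$ that produce it. It determines the sets $U_k$ and $J_k=U_k\setminus U_{k+1}$. It also determines the vector $u$ that agrees with $u^{U_k}$ on each $J_k$, and $t\le u$.

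Let $P_k$ project onto the eigenvectors of $K(u^{U_k})$ with eigenvalues above $8$, and let $Q_k=I-P_k$. Write $A_k(s)=\sum_{j\in J_k}s_jK_j$. Then
\begin{equation}\label{eq:levels}
\rank P_k\le8d,\qquad Q_kA_k(s)Q_k\preceq8I\quad\text{for }0\le s\le u .
\end{equation}

\emph{Step 2: compressed kernels.} Define $K_j'=2^{-k_j}P_{k_j}K_jP_{k_j}$, with corresponding $K'(t)$ and $H'(t)$. Let $\Pi$ project onto the eigenvectors of $K(t)$ with eigenvalues at most one. By \eqref{eq:pinch} and \eqref{eq:levels},
\[
\Pi P_kA_k(t)P_k\Pi\preceq2\,\Pi K(t)\Pi+16I\preceq18I .
\]
The left side has rank at most $8d$. Hence $\tr\{\Pi K'(t)\Pi\}\le144d\sum_{k\ge1}2^{-k}=144d$. The kernel of $\Pi$ has dimension at most $d$, so Cauchy interlacing gives
\[
\tr H'(t)\le d+\tr\{\Pi K'(t)\Pi\}\le145d .
\]
Apply Lemma~\ref{lem:df} to the $K_j'$. We obtain $t\le T\le u$ for one of at most $4^q$ vectors $T$ with $\tr H'(T)\le290d$. Each of these satisfies $n_1(K'(T))\le580d$. Put $\bar T_j=2^{-k_j}T_j$. By \eqref{eq:pinch} and \eqref{eq:levels}, $K(\bar T)\preceq2K'(T)+16I$, so
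\[
n_{18}(K(\bar T))\le580d .
\]

\emph{Step 3: restoring the scale.} Let $i_j\in\{0,\dots,k_j\}$ be the least integer with $2^{i_j}\bar T_j\ge t_j$, and put $T_j^*=2^{i_j}\bar T_j$. There are at most $\prod_j(k_j+1)\le2^{3q}$ possible vectors $(i_j)$. By minimality, $t\le T^*\le\bar T+2t$. Hence
\[
n_{20}(K(T^*))\le n_{18}(K(\bar T))+n_2(2K(t))\le581d .
\]
As $t$ ranges over $\Theta$, at most $8^q\cdot4^q\cdot8^q$ vectors $T^*$ arise.
\end{proof}

The last lemma refines the bound of \citet{Warren} by using two groups of variables, in the spirit of \citet{BR}. It relies on the two-homogeneous B\'ezout theorem \citep{MS}, which we now state. Consider $n_1+n_2$ polynomial equations in two groups of $n_1$ and $n_2$ variables, where the $i$th equation has degrees at most $(d_i,d_i')$ in the two groups. The number of isolated complex solutions is at most the coefficient of $X^{n_1}Y^{n_2}$ in $\prod_i(d_iX+d_i'Y)$.

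\begin{lemma}[Sign patterns]\label{lem:signs}
Let $F=(F_1,\dots,F_N)$ and $f_1,\dots,f_r$, with $r\ge q$, be real polynomials in $(t,v)\in\R^q\times\R^N$, of degree at most two in $t$ and at most one in $v$. Consider the points at which $F=0$, $\partial F/\partial v$ is invertible, and no $f_i$ vanishes. The number of sign vectors of $(f_1,\dots,f_r)$ at these points is at most $\{120\,(r/q)(1+N/q)\}^q$.
\end{lemma}

\begin{proof}
By the implicit function theorem, each of these sign vectors is still attained on $\{F=0\}$ after sufficiently small constants are added to the polynomials. By Sard's theorem we can choose the constants so that zero is a regular value of $(F,(f_i)_{i\in I})$ for every $I\subset\{1,\dots,r\}$. The zero set $V_I$ of this map is then a smooth manifold, and it is empty if $|I|>q$. For almost every point $z_0$, the squared distance to $z_0$ has only nondegenerate critical points on every $V_I$ \citep[Theorem~6.6]{Milnor}. Fix such a point.

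For an attained sign vector $s$, let $z$ be a point nearest to $z_0$ in the closed set $\{F=0,\ s_if_i\ge0\text{ for all }i\}$. Let $I=\{i:f_i(z)=0\}$. Then $z$ is a local minimizer of the distance on $V_I$, and it determines $s_i$ for $i\notin I$. Thus each critical point accounts for at most $2^q$ sign vectors.

Let $|I|=k\le q$. The critical points on $V_I$ give solutions of the Lagrange equations in $t$, $v$ and $N+k$ multipliers $\alpha$. These solutions have a nonsingular Jacobian, by regularity and nondegeneracy, so they are isolated over $\mathbb C$. Group the variables as $t$ and $(v,\alpha)$. The $N+k$ constraints and the $N$ stationarity equations in $v$ have degrees at most $(2,1)$. The $q$ stationarity equations in $t$ have degrees at most $(1,2)$. The number of critical points is therefore at most
\[
\sum_{i=0}^q4^i\binom{2N+k}i\binom q{q-i}\le4^q\binom{2N+2q}q\le\{8e(1+N/q)\}^q .
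\]
There are at most $(er/q)^q$ sets $I$ with $|I|\le q$, and $16e^2<120$.
\end{proof}

\subsection{Proof of the packing bound}

\begin{proof}
Approximate the $M$ hat matrices by matrices $S_\lambda$, apply Lemma~\ref{lem:kernel} with $h$ large, and rescale by $1/(2\rho)$. After renaming $\delta/2$ as $\delta$, we have kernels $K_j$, vectors $w'$ and $w_0$, and a set $\Theta$ of $M$ parameters such that the points
\[
g(t)=H(t)w'-w_0,\qquad t\in\Theta,
\]
have norm at most one and mutual distances greater than $\delta$. Since $n_1(K(t))\le4\tr H(t)^2$, condition \eqref{eq:rank} holds with $d=\lfloor4(D+\Omega)\rfloor+1$. Note that
\[
\{I+K(t)\}g(t)=b(t),\qquad\text{where } b(t)=K(t)(w'-w_0)-w_0\text{ is affine in }t.
\]

\emph{Freezing the bounded part.} By Lemma~\ref{lem:boxes}, a fraction at least $256^{-q}$ of $\Theta$ lies in one box $[0,T^*]$. Let $Q$ project onto the eigenvectors of $K(T^*)$ with eigenvalues at most $20$. Its kernel has dimension $N\le581d$. For $t$ in the box, the matrices $W(t)=QK(t)Q$ have operator norm at most $20$, and they lie in a linear space of dimension at most $q$. By a volume comparison they are covered by at most $(321/\delta)^q$ balls of radius $\delta/8$ centered at such matrices. We can therefore find $W_0=QW_0Q\succeq0$ and $\Theta'\subset\Theta$, of cardinality $M'$, with
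\begin{equation}\label{eq:pigeon}
M\le(256\cdot321/\delta)^qM',\qquad\|W(t)-W_0\|_{\rm op}\le\delta/8\quad(t\in\Theta').
\end{equation}

For $t\in\Theta'$, the matrix $A(t)=I+K(t)-W(t)+W_0$ satisfies $A(t)\succeq\frac78I$. Put $\tilde g(t)=A(t)^{-1}b(t)$. Then
\[
\|\tilde g(t)-g(t)\|=\|A(t)^{-1}\{W(t)-W_0\}g(t)\|\le\delta/7 .
\]
So the points $\tilde g(t)$ have norm at most $2$ and mutual distances greater than $\delta/2$.

\emph{Elimination.} Write vectors and matrices in blocks corresponding to the kernel and the range of $Q$. The block $A_{22}$ does not depend on $t$, and the other blocks of $A(t)$ are affine in $t$. The first component $v\in\R^N$ of $\tilde g(t)$ solves
\[
F(t,v):=\big(A_{11}-A_{12}A_{22}^{-1}A_{21}\big)v-b_1+A_{12}A_{22}^{-1}b_2=0,
\]
and the second component is $A_{22}^{-1}(b_2-A_{21}v)$. The map $F$ has degrees at most $(2,1)$ in $(t,v)$. For $t\in\Theta'$, the matrix $\partial F/\partial v$ is a Schur complement of a positive definite matrix, so it is invertible. Every affine function of $\tilde g(t)$ is a polynomial of degrees at most $(1,1)$ in $(t,v)$.

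\emph{Random separation.} This step follows the sampling argument of \citet{Dudley}. Assume $M'\ge2$. If $z,z'$ are two of the points $\tilde g(t)$, then $(z,1)$ and $(z',1)$ have squared norms at most $5$ and span a parallelogram of area at least $\|z-z'\|$. The angle between them is thus at least $\delta/10$. An affine function with independent standard normal coefficients therefore has opposite signs at $z$ and $z'$ with probability at least $\delta/(10\pi)\ge\delta/32$.

Take $r=q+\lceil64\delta^{-1}\log M'\rceil$ independent functions of this kind. Since $\binom{M'}2e^{-r\delta/32}<1$, some realization vanishes at none of the $M'$ points and gives them distinct sign vectors. Write $M'=e^{q\zeta}$, so that $r/q\le64(1+\zeta)/\delta$. Lemma~\ref{lem:signs} yields
\[
e^\zeta\le C\delta^{-1}(1+\zeta)(1+d/q).
\]
As $1+\zeta\le2e^{\zeta/2}$, it follows that $M'\le\{C\delta^{-1}(1+d/q)\}^{2q}$. Together with \eqref{eq:pigeon}, this proves the theorem.
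\end{proof}

\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:threshold}}

By scaling we take $\sigma=1$. Put $\kappa(D)=q\log\{e+(D+\Omega)/q\}$, so that $\kappa(0)=\kappa\ge q$. For $0<\theta\le1$,
\begin{equation}\label{eq:kappa}
\kappa(D)\le\kappa+q\log(1+D/q)\le\kappa+q\log(1/\theta)+\theta D .
\end{equation}
Define $\cN(S)=\eps^\top(Sy-\mu)-\tr S$. Then
\begin{equation}\label{eq:CL}
C_L(S)-\|\eps\|^2=\cL(S)-2\cN(S).
\end{equation}

\subsection{Preliminary lemmas}

We first bound an offset process in the sense of \citet{LRS}.

\begin{lemma}[Offset bound]\label{lem:offset}
Fix $w\in\R^n$ and $\gamma>0$. Put $u_S=Sw-\mu$, and let $\xi\sim N(0,I_n)$. For an absolute constant $C_1$, the variable
\[
X(w,\xi)=\sup_{S\in\cS}\Big\{\gamma|\xi^\top u_S|+\gamma|\xi^\top Su_S|-\gamma^2\|u_S\|^2-C_1\kappa(\tr S^2)\Big\}
\]
satisfies $\E\exp\{X(w,\xi)/(2C_1)\}\le2$.
\end{lemma}

\begin{proof}
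Consider the matrices $S$ with $\tr S^2\le D$ and $\|u_S\|\le\rho$. By Theorem~\ref{thm:geometry}, the vectors $u_S$ contain a $\delta\rho$-net of log-cardinality at most $C\kappa(D)\log(e/\delta)$. For each net point $u$, the vectors $Su$ have norm at most $\rho$, so the theorem gives a net of the same size for them. The vectors $Su_S$ thus have a $2\delta\rho$-net of at most twice this log-cardinality. By Dudley's entropy integral and Gaussian concentration, for every $z>0$,
\begin{equation}\label{eq:dudley}
\sup_{\tr S^2\le D,\ \|u_S\|\le\rho}\big(|\xi^\top u_S|+|\xi^\top Su_S|\big)\le C\rho\sqrt{\kappa(D)+z}
\end{equation}
with probability at least $1-e^{-z}$.

Let $x\ge0$. For $i\ge1$ and $k\ge0$, define $D_i$ by $\kappa(D_i)=2^i\kappa$, and put $z_i=\kappa(D_i)+x$ and $\rho_{ik}=2^k\sqrt{z_i}/\gamma$. Apply \eqref{eq:dudley} with $(D,\rho,z)=(D_i,\rho_{ik},z_i+k)$. The failure probabilities sum to less than $e^{-x}$.

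Given $S$, take the least $i$ with $\tr S^2\le D_i$, and then the least $k$ with $\|u_S\|\le\rho_{ik}$. When all the bounds hold, the first three terms in the definition of $X$ sum to at most
\[
z_i\big(C2^k\sqrt{k+2}-4^{k-1}\mathbf 1_{k\ge1}\big)\le C'z_i\le2C'\{\kappa(\tr S^2)+x\}.
\]
With $C_1=2C'$ we obtain $\mathbb P(X>C_1x)\le e^{-x}$, which implies the claim.
\end{proof}

\begin{lemma}[Comparison with Gaussian errors]\label{lem:compare}
Put $\Xi(z)=(z,zz^\top-I)$ and let $g\sim N(0,I_n)$. Under (A1) there is $C_2\ge1$, depending only on $\tau$, such that $\E\Psi(\Xi(\eps))\le\E\Psi(C_2\Xi(g))$ for every even convex function $\Psi$.
\end{lemma}

\begin{proof}
For centered real variables $Y$ and $Y'$, the inequality $\E\psi(Y)\le\E\psi(Y')$ holds for all convex $\psi$ if $\E(\pm Y-s)_+\le\E(\pm Y'-s)_+$ for both signs and all $s\ge0$ \citep[Section~3.A]{SS}. By (A1),
\[
\E(\pm\eps_i-s)_+\le2\tau e^{-s^2/\tau^2},\quad
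\E(\eps_i^2-1-s)_+\le2\tau^2e^{-s/\tau^2},\quad
\E(1-\eps_i^2-s)_+\le\mathbf 1_{s<1}.
\]
For the normal law, $\E(g_i-s)_+\ge ce^{-s^2}$, $\E(g_i^2-1-s)_+\ge ce^{-s}$ and $\mathbb P(g_i^2<1/2)>0$. So, for a large $C$, the criterion holds for the pairs $(\eps_i,Cg_i)$ and $(\eps_i^2-1,C(g_i^2-1))$.

Split $\Xi=\Xi_1+\Xi_2+\Xi_3$ into its vector, diagonal and off-diagonal parts. The parts $\Xi_1$ and $\Xi_3$ are affine in each coordinate, and $\Xi_2$ is linear in the centered squares. By convexity, and by replacing one coordinate at a time,
\[
\E\Psi(\Xi(\eps))\le\frac13\sum_{l=1}^3\E\Psi(3\Xi_l(\eps))\le\frac13\sum_{l=1}^3\E\Psi(3C\,\Xi_l(g)).
\]
Here $C$ has been enlarged, which is allowed because $s\mapsto\Psi(sz)$ is nondecreasing on $[0,\infty)$. Finally,
\[
\Xi_1(g)=\frac{\Xi(g)-\Xi(-g)}2,\quad
\Xi_2(g)=\E\big[\Xi(g)\,\big|\,|g_1|,\dots,|g_n|\big],\quad
\Xi_3(g)=\frac{\Xi(g)+\Xi(-g)}2-\Xi_2(g).
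\]
By evenness and Jensen's inequality, each of the three expectations is at most $\E\Psi(6C\,\Xi(g))$.
\end{proof}

\begin{lemma}[Uniform relative deviations]\label{lem:dev}
Under (A1), for $0<a\le1$ and $x>0$, with probability at least $1-e^{-x}$,
\[
\Phi_a:=\sup_{S\in\cS}\Big[\max\{|\cN(S)|,|\cL(S)-\cR(S)|\}-a\cR(S)\Big]\le\frac Ca\Big(\kappa+q\log\frac1a+x\Big).
\]
\end{lemma}

\begin{proof}
First let the errors be Gaussian. We add and subtract an independent copy $\eps'$ of $\eps$, as in the coupled bootstrap \citep{OLT}. The vector $\xi=(\eps-\eps')/\sqrt2$ is standard normal. It is independent of $w_1=\mu+\eps+\eps'$ and of $w_2=\mu+(\eps+\eps')/2$. Let $\E'$ denote expectation over $\eps'$. Direct expansion gives, for every $S$,
\begin{align*}
\cN&=\sqrt2\,\E'\big[\xi^\top(Sw_1-\mu)\big],&\E'\|Sw_1-\mu\|^2&=\cL+\tr S^2,\\
\cL-\cR&=2\sqrt2\,\E'\big[\xi^\top S(Sw_2-\mu)\big],&\E'\|Sw_2-\mu\|^2&\le(\cL+\cR)/2 .
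\end{align*}
Write $Y=\max\{|\cN|,|\cL-\cR|\}$. Since $\tr S^2\le\cR$, for every $S$ we have
\[
\frac\gamma3Y-\gamma^2(\cL+\cR)-C_1\kappa(\tr S^2)\le\max_{l=1,2}\E'X(w_l,\xi).
\]
Jensen's inequality and Lemma~\ref{lem:offset}, applied conditionally on $w_l$, give $\E\exp\{\E'X(w_l,\xi)/(2C_1)\}\le2$. The right side is therefore at most $2C_1(x+\log4)$ with probability at least $1-e^{-x}$. Take $\gamma=a/12$ and use $\cL+\cR\le2\cR+Y$. On this event, for all $S$,
\[
Y\le\frac23a\cR+\frac Ca\{\kappa(\cR)+x\},
\]
where we may assume $C\ge1$. Inequality \eqref{eq:kappa} with $\theta=a^2/(3C)$ completes the Gaussian case.

For general errors, note that
\[
\cN=\eps^\top(S-I)\mu+\tr\{S(\eps\eps^\top-I)\},\qquad
\cL-\cR=2\eps^\top S(S-I)\mu+\tr\{S^2(\eps\eps^\top-I)\}.
\]
Both are linear in $\Xi(\eps)$. So $\Phi_a$ is an even convex function of $\Xi$, and $\Phi_a(C_2\Xi)=C_2\Phi_{a/C_2}(\Xi)$. Apply Lemma~\ref{lem:compare} to $\Psi=\exp(a\Phi_a/C_3)$. If $C_3$ is large, integration of the Gaussian tail bound gives $\E\Psi(\Xi(\eps))\le2\exp\{\kappa+q\log(C_2/a)\}$. Markov's inequality finishes the proof.
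\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (oracle inequality)}

\begin{proof}
Put $a'=a/100$. By Lemma~\ref{lem:dev}, identity \eqref{eq:CL} and Bernstein's inequality, the following bounds hold together with probability at least $1-e^{-x}$, the first two for all $S\in\cS$:
\begin{equation}\label{eq:event}
\begin{gathered}
|\cL-\cR|\le a'\cR+C\Delta,\qquad\big|C_L-\|\eps\|^2-\cR\big|\le3a'\cR+C\Delta,\\
\big|\|\eps\|^2-n\big|\le C\big\{\sqrt{n(x+1)}+x+1\big\}.
\end{gathered}
\end{equation}
This proves (i).

Suppose that $\omega(S)\le a'$, and put $u=n^{-1}\tr S$. Since $\tr S^2\le\tr S$, we have $u\le\omega(S)\le a'$. Also $nu^2=\omega(S)\tr S^2\le a'\cR$. The definitions of the criteria give
\[
(1-u)^2\big(\GCV-\|\eps\|^2\big)=C_L-\|\eps\|^2-nu^2+(2u-u^2)\big(\|\eps\|^2-n\big).
\]
On the event \eqref{eq:event}, the last term has absolute value at most $nu^2+C(x+1)$. The right side thus differs from $\cR$ by at most $5a'\cR+C\Delta$. As $1\le(1-u)^{-2}\le1+3a'$, we obtain
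\[
\big|\GCV-\|\eps\|^2-\cR\big|\le9a'\cR+C\Delta .
\]

For either criterion, a minimizer $\widehat S$ over $\cA$ therefore satisfies $(1-9a')\cR(\widehat S)\le(1+9a')\cR(S)+C\Delta$ for every $S\in\cA$. By the first bound in \eqref{eq:event},
\[
\cL(\widehat S)\le\frac{(1+a')(1+9a')}{(1-a')(1-9a')}\,\cL(S)+C\Delta\le(1+a)\cL(S)+C\Delta .
\]
This proves (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold} (threshold)}

\begin{proof}
(i) For fixed $a$ and $x$ we have $\Delta=o(\cR^*)$, because $q\le\kappa$. Theorem~\ref{thm:oracle}(i) shows that $\min_\cS\cL/\cR^*\to1$ in probability. The two statements about loss ratios then follow from parts (ii) and (iii) of that theorem. Integrating part (ii) over $x$ gives
\begin{equation}\label{eq:mean}
\E\cL(\widehat S)\le(1+a)\cR^*+C\sigma^2a^{-1}\{\kappa+q\log(1/a)\}.
\end{equation}
Hence $\limsup\E\cL(\widehat S)/\cR^*\le1$. The lower limit is at least one because $\cL(\widehat S)/\cR^*\to1$ in probability.

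(ii) We first construct a problem with $Z=I$ and a prior on $\mu$ with two properties: $\cR^*\le q$ on the support of the prior, and the Bayes risk exceeds the prior mean of $\cR^*$ by at least $c\kappa$. Put $r=\lfloor q/2\rfloor$ and $k=\lfloor\Omega/r\rfloor$.

If $k<e^{32}$, then $\kappa\le Cq$. Take $n=q$, $R_j=e_je_j^\top$ and $\mu\sim N(0,I_q)$. The Bayes risk is $q/2$, while $\cR^*=\sum_j\mu_j^2/(1+\mu_j^2)$. By strict concavity of $s\mapsto s/(1+s)$, the mean of $\cR^*$ is at most $(1/2-c)q$.

If $k\ge e^{32}$, then $\kappa\le3r\log k$. Take $r$ groups of $k$ coordinates. On each group place the two penalties $\diag(h^i)_{i\le k}$ and $\diag(h^{-i})_{i\le k}$, and let any remaining penalty be zero. The overlap is $rk\le\Omega$. With the parameters $h^{-l-1/2}$ and $h^{l-1/2}$, the hat matrix of a group tends to $e_le_l^\top$ as $h\to\infty$. Independently in each group, let the mean be $\gamma e_l$, where $l$ is uniform on $\{1,\dots,k\}$ and $\gamma^2=\frac12\log k$. For large $h$ we have $\cR^*\le2r$ on the support.

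Let $\pi_l$ be the posterior probabilities in one group. The mutual information between $l$ and the data is at most $\gamma^2/2$. By Fano's inequality, the Bayes risk of the group is
\[
\gamma^2\,\E\Big(1-\sum_l\pi_l^2\Big)\ge\gamma^2\,\E\big(1-\max_l\pi_l\big)\ge\gamma^2\Big(1-\frac{\gamma^2/2+\log2}{\log k}\Big)\ge\frac{\log k}8 .
\]
The total Bayes risk thus exceeds $2r$ by at least $r(\log k)/16\ge\kappa/48$.

In either case, append $M=\lceil B\kappa\rceil$ unpenalized coordinates, with an independent $N(0,vI_M)$ prior. This adds $M$ to $\cR^*$ and $Mv/(1+v)$ to the Bayes risk. For large $v$, every estimator then has risk at least $\cR^*+c\kappa/2$ at some $\mu$ in the support. At that point $\cR^*\le M+q\le3B\kappa$, which proves the claim.
\end{proof}

\section{Proofs of the Results in Section 4}

\begin{proof}[Proof of Corollary~\ref{cor:partition}]
Intersect the events \eqref{eq:event} of the $M$ models, with $x+\log M$ in place of $x$. The rest of the proof of Theorem~\ref{thm:oracle} is unchanged.
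\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $N_j=1+\lfloor\{nJ(\beta_j)/\sigma^2\}^{1/(2m+2)}\rfloor$ and $\lambda_j=nN_j^{-2m-1}$. Evaluating the penalized criterion for $y=\mu$ at the true coefficients gives
\[
\|S_\lambda\mu-\mu\|^2\le\sum_j\lambda_jJ(\beta_j)\le\sigma^2\sum_jN_j .
\]
Let $\mathcal H$ be the space of $\beta\in W_2^m$ whose derivatives of order less than $m$ vanish at zero, with norm $J^{1/2}$. Define $T_j:\mathcal H\to\R^n$ by $T_j\beta=(\langle z_{ij},\beta\rangle)_{i\le n}$. Then $S_\lambda=P_0+H(t)$ with $t_j=1/\lambda_j$, where $P_0$ projects onto the unpenalized fits, $\rank P_0\le mp+1$, and $K_j=(I-P_0)T_jT_j^*(I-P_0)$.

Projection onto piecewise polynomials of degree less than $m$ on $N_j$ equal intervals has $L^2$ error at most $N_j^{-m}J(\beta)^{1/2}$. Thus $T_j$ is the sum of an operator of rank at most $mN_j$ and an operator of squared Hilbert--Schmidt norm at most $nN_j^{-2m}$. By interlacing,
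\[
\tr S_\lambda^2\le\tr S_\lambda\le mp+1+\sum_j\big(mN_j+t_j\,nN_j^{-2m}\big)=mp+1+(m+1)\sum_jN_j .
\]
The result follows from \eqref{eq:mean} with $a=1$ and $\kappa=p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Take $\sigma=1$ and $n=2+4B$, and let $\eta>0$ be small. The first block has the columns $e_1$ and $\eta^{4/5}e_i$ for $3\le i\le n$. The second has the columns $e_1+\eta e_2$ and $\eta^{4/5}e_i$ for $3\le i\le n$. Each block has the identity as its penalty matrix. Put $s=\lambda_1^{-1}+\lambda_2^{-1}$, $\pi=(1+\lambda_2/\lambda_1)^{-1}$ and $z_\pi=e_1+\eta\pi e_2$. Then $S_\lambda=K(I+K)^{-1}$, where
\[
K=s\,z_\pi z_\pi^\top+s\pi(1-\pi)\eta^2e_2e_2^\top+s\eta^{8/5}\sum_{i\ge3}e_ie_i^\top .
\]
Choose $\pi_0\in[1/4,1/2]$ at distance at least $1/(8G)$ from the $G$ prescribed values of $\pi$. Let $\gamma=16G\sqrt B$ and $\mu=\gamma\eta^{-1}z_{\pi_0}$.

Take first $\pi=\pi_0$ and $s=\eta^{-3/2}$. Then $\mu=\gamma\eta^{1/2}Ke_1$, so the bias $(I+K)^{-1}\mu$ has norm at most $\gamma\eta^{1/2}$. The matrix $K$ differs from a matrix of rank one by at most $\eta^{1/10}$ in operator norm. Hence $\cR(S_\lambda)\le\gamma^2\eta+1+n\eta^{1/5}\le2$ once $\eta$ is small in terms of $G$ and $B$.

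Now let $\pi$ be one of the prescribed values. If $s\eta^{8/5}\ge1$, then $\tr S_\lambda^2\ge(n-2)/4=B$. Otherwise put $v=e_2-\eta\pi e_1$. This vector is orthogonal to $z_\pi$, so $\|(I+K)v\|\le2$. Therefore
\[
2\sqrt B\le\gamma|\pi_0-\pi|=|v^\top\mu|\le2\,\|(I+K)^{-1}\mu\|,
\]
and the squared bias is at least $B$.
\end{proof}

\end{document}
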